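# The Best Pivotal Tree Saves Only a Power of log log d in Active Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to powers of $\log\log d$, how many samples pivotal sampling with leverage score marginals needs for active linear regression when its tournament tree may be chosen freely. Shimizu, Cheng, Musco and Weare showed that every tree succeeds with $O(d\log d)$ samples, and that a spatially ordered tree needs only $O(d)$ for univariate polynomials. We give an explicit matrix on which *every* tree needs $d\log d/(\log\log d)^{1+o(1)}$ samples, for any estimator and any finite approximation factor. Two further results complement this bound. First, a power of $\log\log d$ can always be saved: if rows may appear at several leaves, every matrix has a tree that succeeds with $d\log d/(\log\log d)^{1/8}$ samples. Second, nothing can be saved for subspace embeddings. On one explicit matrix, every fixed-size strongly Rayleigh distribution with leverage score marginals needs $\Omega(d\log d/\alpha^2)$ samples to reach distortion $\alpha$.

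## 1 Introduction

Active linear regression asks us to fit a target $\mathbf b\in\mathbb R^n$, whose entries are expensive to observe, using a known matrix $\mathbf A\in\mathbb R^{n\times d}$ of rank $d$. After reading a few entries of $\mathbf b$, the learner must return $\tilde{\mathbf x}$ with

$$\|\mathbf A\tilde{\mathbf x}-\mathbf b\|^2\le(1+\epsilon)\min_{\mathbf x}\|\mathbf A\mathbf x-\mathbf b\|^2.\tag{1.1}$$

No assumption is made on $\mathbf b$. A typical application is building surrogate models for parametric PDEs, where each entry costs one simulation.

### 1.1 Pivotal Leverage Score Sampling

Let the columns of $\mathbf U$ be an orthonormal basis for the column span of $\mathbf A$, and let $\mathbf u_i$ be its $i$-th row. The *leverage scores* $\tau_i=\|\mathbf u_i\|^2$ sum to $d$. Sampling rows independently in proportion to these scores achieves (1.1) with $O(d\log d+d/\epsilon)$ samples. The logarithm is necessary: if $\mathbf A$ consists of many stacked identity matrices, the learner is collecting coupons.

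Shimizu et al. (2024) keep these marginal probabilities but draw the rows by *pivotal sampling* (Deville and Tillé, 1998). This is a tournament on a binary tree in which nearby leaves are unlikely to be chosen together. They prove that every tree matches the bound for independent sampling, and that one tree achieves $O(d+d/\epsilon)$ for polynomials on an interval. Pivotal sampling also solves the coupon collector example, since a tree that groups identical rows finds every coupon with $d$ samples.

### 1.2 Our Contributions

Shimizu et al. doubt that their general bound can be improved, but they give no lower bound. Such a bound has to defeat a tree designed with full knowledge of $\mathbf A$. We ask:

> *If the tree is chosen as well as possible for the matrix at hand, how much of the $\log d$ factor can pivotal sampling remove?*

In the worst case, the answer is a power of $\log\log d$. Below, a *pivotal design* is pivotal sampling on any fixed tree, with rows allowed at more than one leaf. Its size is the number $k$ of samples, and $p_i$ is the expected number of times that row $i$ is drawn. It has *leverage score marginals* if $p_i=k\tau_i/d$. Formal definitions are in Section 1.4.

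**Theorem 1.1.** *There is a constant $c>0$ such that, for every sufficiently large $d$, an explicit matrix $\mathbf A\in\{0,\pm1\}^{n\times d}$ with $n=d^{1+o(1)}$ has the following property. Consider any pivotal design with $p_i\le\tau_i\log^2d$ for all $i$ and with size*

$$k\le\frac{c\,d\log d}{\log\log d\,(\log\log\log d)^2}.$$

*The sampled rows have rank $d$ with probability at most $e^{-\sqrt d}$. Consequently, for every estimator there is a target $\mathbf b$ on which, for any finite $\epsilon$, (1.1) holds with probability at most $e^{-\sqrt d}$.*

The hypothesis covers exact leverage score marginals and constant-factor approximations to them. The tree may be unbalanced, and by conditioning it may also be random. The theorem shows that the general guarantee of Shimizu et al. is nearly tight for all trees on a single matrix.

Our second result shows that a loss of a power of $\log\log d$ in Theorem 1.1 is unavoidable.

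**Theorem 1.2.** *Let $d$ be sufficiently large and let $k\ge d\log d/(\log\log d)^{1/8}$. Every $\mathbf A\in\mathbb R^{n\times d}$ of rank $d$ has a pivotal design of size $k$ with leverage score marginals such that, for every $\mathbf b$, weighted least squares satisfies (1.1) with $\epsilon=(\log d)^{-1/2}$, with probability at least $99/100$.*

**Corollary 1.1.** *For every fixed $\epsilon>0$, the worst-case sample complexity of the best pivotal design with leverage score marginals is $d\log d/(\log\log d)^{\Theta(1)}$.*

The standard analysis of (1.1) passes through a subspace embedding. For that guarantee, we show that the whole logarithm is needed by a much larger class of samplers. Here $\mathbf S$ is the rescaled sampling matrix.

**Theorem 1.3.** *There is a constant $c>0$ such that, for every sufficiently large prime $q$, an explicit matrix with $q^2$ rows and $q\le d\le5q$ columns has the following property. Let $d^{-1/4}\le\alpha\le1/2$. Every strongly Rayleigh design with leverage score marginals and size $k\le c\,d\log d/\alpha^2$ satisfies*

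$$\Pr\big[\lambda_{\min}(\mathbf U^T\mathbf S^T\mathbf S\mathbf U)\ge1-\alpha\big]\le e^{-\sqrt d}.$$

This class includes pivotal designs, projection determinantal processes, and unions of independent copies of these. The matrix Chernoff bound of Kaufman, Kyng and Soldà (2022) gives a matching $O(d\log d/\alpha^2)$ upper bound for each of its members.

### 1.3 Related Work

The closest earlier lower bounds concern particular samplers. Dereziński and Warmuth (2018, Corollary 3.6) show that i.i.d. row sampling needs $\Omega(d\log d)$ labels, and we use their reduction from regression to rank. Kyng and Song (2018, Theorem 1.8) show that $\Omega(\alpha^{-2}\log n)$ independent random spanning trees can be needed to sparsify an $n$-vertex graph. Their proof uses the exact distribution of vertex degrees. Theorem 1.3 also studies degrees, but needs only the strongly Rayleigh property.

Active regression itself needs just $O(d/\epsilon)$ labels (Chen and Price, 2019), so our lower bounds concern the sampling method.

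Several of our tools have precedents. Chauvet (2012) decomposes sequential pivotal sampling into strata. The Fourier argument in Lemma A.2 is a discrete form of the method that Klartag and Regev (2011) use for random equators. Lemma B.2 is a perceptron-style potential argument. Rank-one updates of an inverse are familiar from Batson, Spielman and Srivastava (2012). Using one sample to bound leverage scores for the next follows Cohen et al. (2015).

### 1.4 Notation and Preliminaries

**Notation.** Logarithms are natural and vector norms are Euclidean. We write $\tau(R)=\sum_{i\in R}\tau_i$. All inequalities in the proofs are asserted for sufficiently large $d$.

**Designs.** A *design* of size $k$ is a random $k$-subset of a finite set of *leaves*, each labelled by a row. The matrix $\mathbf S$ has one row $\mathbf e_i^T/\sqrt{p_i}$ for each sampled leaf with label $i$. Weighted least squares minimizes $\|\mathbf S(\mathbf A\mathbf x-\mathbf b)\|$. Giving a row several leaves amounts to splitting it into rescaled copies, which leaves the regression problem unchanged.

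**Pivotal sampling.** The leaves of a binary tree have values $\omega_\ell\in(0,1]$ with sum $k$. Each internal node receives one leaf from each child, with current values $\omega$ and $\omega'$.

- If $\omega+\omega'\le1$, one leaf advances with value $\omega+\omega'$, and the other is discarded. The first advances with probability $\omega/(\omega+\omega')$.
- Otherwise the node *emits*: one leaf is sampled, and the other advances with value $\omega+\omega'-1$. The first is sampled with probability $(1-\omega')/(2-\omega-\omega')$. If both values are $1$, either may be taken.

The leaf leaving the root has value $1$ and is sampled. Each leaf $\ell$ is sampled with probability $\omega_\ell$.

**Cited results.** A design is *strongly Rayleigh* if its generating polynomial has no zero with all coordinates in the open upper half-plane. We use four known facts.

- **(F1)** Pivotal designs are strongly Rayleigh (Brändén and Jonasson, 2012). In a strongly Rayleigh design, increasing events $E_j$ that depend on disjoint sets of leaves satisfy $\Pr[\bigcap_jE_j]\le\prod_j\Pr[E_j]$. Also, the number of samples in a fixed set is distributed as a sum of independent Bernoulli variables (Borcea, Brändén and Liggett, 2009).
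- **(F2)** There is $\gamma_0>0$ with the following property. Let $l\in[m/8,3m/8]$ be an integer. If families $\mathcal F,\mathcal G$ of subsets of $[m]$ satisfy $|F\cap G|\ne l$ for all $F\in\mathcal F$ and $G\in\mathcal G$, then $|\mathcal F||\mathcal G|\le(4-\gamma_0)^m$ (Frankl and Rödl, 1987).
- **(F3)** For $f:\{\pm1\}^m\to\mathbb R$ and $0<\eta\le1$, we have $\sum_J\eta^{|J|}\hat f(J)^2\le\|f\|_{1+\eta}^2$, with norms taken under the uniform probability measure (Bonami, 1970).
- **(F4)** Suppose independent positive semidefinite $d\times d$ matrices have norms at most $R$, and their sum has mean $\mathbf I$. Then the sum is $\succeq\mathbf I/2$ except with probability $de^{-1/(8R)}$ (Tropp, 2012).

## 2 Our Constructions

**The cube matrix.** For Theorem 1.1, set

$$L=\lceil4\log\log d\rceil,\qquad s=\lceil\log(2L)\rceil,\qquad m=100sL,\qquad B=\lfloor d/m\rfloor.$$

Let $\mathcal E\subset\{\pm1\}^m$ consist of the vectors with an even number of negative entries. The matrix is block diagonal. It has $B$ *cube blocks*, each with the vectors of $\mathcal E$ as its rows, and an identity block for the remaining columns.

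The columns are orthogonal, so every cube row has leverage score $m/2^{m-1}$. Shimizu et al. use the capped probabilities $\min(1,c_k\tau_i)$, normalized to sum to $k$. These also satisfy the hypothesis of Theorem 1.1. There are more than $k$ cube rows, so none is capped, and $c_k\le k/(Bm)\le\log d$.

**The tree.** For Theorem 1.2, we construct probability distributions $\pi_1,\dots,\pi_k$ on the rows, called *strata*, with $\sum_j\pi_j=(k/d)\tau$. Stratum $j$ becomes a subtree with a leaf of value $\pi_j(i)$ for each row $i$ in its support. The subtrees are joined arbitrarily. Pivotal sampling then draws one row from each stratum, independently.

**The grid matrix.** For Theorem 1.3, the rows are the points $(x,y)\in\mathbb F_q^2$. A *line* is a set $\{x+ay=z\}$ with $a\in\{0,1,2,3,4\}$ and $z\in\mathbb F_q$. The columns form a basis for the span of the indicators of these $5q$ lines, so $q\le d\le5q$. This span is translation invariant, so all leverage scores are equal.

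## 3 Theoretical Analysis

We outline the arguments here and give full proofs in the appendices. Theorem 1.1 has two ingredients.

1. **Every tree has few strata.** The leaves can be divided into fewer than $2k$ groups, each of which nominates a candidate independently. The tournament only decides which candidates to keep.
2. **One hyperplane meets all the strata of a block.** A typical cube block is served by $O(k/B)$ groups, each occupying at least a $1/\mathrm{polylog}(d)$ fraction of the cube. In dimension $m$, we can find one hyperplane that meets all of them substantially.

A typical block therefore loses rank with probability $m^{-O(k/B)}$. There are $B$ blocks, so some block fails unless $(k/B)\log m=\Omega(\log d)$.

Theorem 1.3 rests on a covariance count. At fixed sample size, the negative covariances of a row add up to exactly its variance. This can cancel the row's contribution to the variance of one line. Each row of the grid matrix lies on five lines, so most of the variance survives.

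### 3.1 An Improved Bound for the Best Tree

Theorem 1.3 rules out proving Theorem 1.2 through an embedding of distortion $1/2$. We instead prove $\mathbf U^T\mathbf S^T\mathbf S\mathbf U\succeq w^{-6}\mathbf I$, where $w\asymp(\log\log d)^{1/8}$. This suffices because $k/d$ exceeds every fixed power of $w$.

We separate *heavy* directions, which are carried by rows of total leverage at most $w$, from *light* directions. We cover the heavy directions by regions of bounded overlap, and cut each region into tightly concentrated strata. These strata detect all heavy directions simultaneously. Ordinary independent samples handle the light directions, with failure probability $e^{-\Omega(wk/d)}$ in place of the usual $e^{-\Omega(k/d)}$.

## 4 Conclusion and Future Work

With leverage score marginals, the choice of tree saves a power of $\log\log d$ in the worst case, and no more. The $O(d)$ bound for univariate polynomials therefore does not extend to general matrices.

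We have not determined the exponent of $\log\log d$, which our bounds place between $1/8$ and $1$. Theorem 1.2 is an asymptotic existence result: it uses repeated leaves, and we do not give an efficient construction. Theorem 1.1 does not cover tournaments whose pairings depend on earlier outcomes, such as the local pivotal method of Grafström, Lundström and Schelin (2012).

## A Proof of Theorem 1.1

We establish the two ingredients from Section 3 and then combine them.

**Lemma A.1 (Strata of an arbitrary tree).** *The leaves of a pivotal design of size $k$ can be partitioned into fewer than $2k$ sets $Q_j$ so that the sample is distributed as $\{\ell_j:j\in J\}$. Here $\ell_j$ is drawn from $Q_j$ in proportion to the leaf values, $J$ is a random index set, and $J,\ell_1,\ell_2,\dots$ are mutually independent.*

*Proof.* The value leaving each node is deterministic. Each emission lowers the total value by one, so there are $k-1$ emitting nodes, fixed in advance. Delete the two edges below each of them. This leaves $2k-1$ components. Let $Q_j$ be the set of original leaves in component $j$, omitting empty sets.

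The bottom nodes of a component are original leaves or emitting nodes, and none of its other nodes emits. The winning probabilities along a path therefore telescope. The leaf leaving the top of the component comes from a bottom node chosen in proportion to its value. These choices are independent across components, and independent of the coins at emitting nodes.

Make each choice in two steps. First choose either a particular emitting bottom node or the whole set $Q_j$. If $Q_j$ is chosen, use the independently drawn leaf $\ell_j$. Whether $\ell_j$ is eventually sampled depends only on the first steps and on the coins at emitting nodes. ∎

**Lemma A.2 (A common hyperplane).** *Let $\rho_1,\dots,\rho_r$ be distributions on $\mathcal E$, with $r\le e^L$ and $\rho_j(\mathbf v)\le e^L2^{-m}$ for all $j$ and $\mathbf v$. Then some $\mathbf x\in\mathcal E$ satisfies $\prod_j\rho_j(\mathbf x^\perp)\ge m^{-204r}$.*

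*Proof.* Let $\rho$ be one of the distributions and let $\mathbf x$ be uniform in $\mathcal E$. We show that

$$\Pr[\rho(\mathbf x^\perp)<2^{-m}]\le e^{-2L},\tag{A.1}$$

$$\Pr[\rho(\mathbf x^\perp)<1/(m+1)]\le1/L.\tag{A.2}$$

**Proof of (A.1).** The set $V=\{\mathbf v:\rho(\mathbf v)\ge2^{-m}\}$ has $\rho(V)\ge1/2$, so $|V|\ge e^{-L}2^{m-1}$. Let $X\subseteq\mathcal E$ consist of the vectors orthogonal to no member of $V$. It suffices to rule out $|X|>e^{-2L}2^{m-1}$, so suppose this holds.

Identify each vector with its set of negative coordinates. Restrict $X$ and $V$ to their most common set sizes, $a$ and $a'$. Since $L=o(m)$, both families still have $2^{m-o(m)}$ members. This forces $a,a'=m/2+o(m)$.

Both sizes are even and $4$ divides $m$, so $l=(a+a')/2-m/4$ is an integer in $[m/8,3m/8]$. Two vectors with these sizes are orthogonal exactly when their sets meet in $l$ elements. The two families thus avoid the intersection size $l$, contradicting (F2).

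**Proof of (A.2).** Now let $X$ be the set of $\mathbf x$ in the event (A.2), and suppose $|X|>|\mathcal E|/L$. Let $g$ and $h$ be the densities of the uniform distribution on $X$ and of $\rho$, relative to the uniform measure on $\{\pm1\}^m$. Then $g\le2L\le e^s$ and $h\le e^L$.

Let $\mathbf z$ be uniform among sign vectors with sum zero, and put $\lambda_i=\mathbb E[z_1\cdots z_i]$. Fourier expansion gives

$$\mathbb E_{\mathbf x\in X}\,\rho(\mathbf x^\perp)=2^{-m}\binom m{m/2}\sum_{J\subseteq[m]}\lambda_{|J|}\hat g(J)\hat h(J).\tag{A.3}$$

The number $\binom mi\lambda_i$ is the coefficient of $y^i$ in $(1-y^2)^{m/2}$. Hence $\lambda_i=0$ for odd $i$, and for $1\le j\le m/4$,

$$|\lambda_{2j}|=\prod_{i=1}^j\frac{2i-1}{m-2j+2i-1}\le\Big(\frac{2j}m\Big)^j.$$

A set $J$ and its complement contribute equally to (A.3), since $g$, $h$ and $\mathbf z$ are supported on $\mathcal E$. Write $W_j(f)=(\sum_{|J|=2j}\hat f(J)^2)^{1/2}$. The sum in (A.3) is then at least

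$$2\Big(1-\sum_{j=1}^{m/4}(2j/m)^j\,W_j(g)W_j(h)\Big).\tag{A.4}$$

For a density $f$, (F3) gives $W_j(f)\le\eta^{-j}\|f\|_\infty^\eta$. When $j\le L$, take $\eta=1/s$ for $g$ and $\eta=j/L$ for $h$. The $j$-th term of the sum is at most $e(2esL/m)^j=e(e/50)^j$. These terms total less than $1/4$.

When $L<j\le m/4$, convexity of $j\log(2j/m)$ gives $(2j/m)^j\le50^{-L}$. By Cauchy–Schwarz, these terms total at most $50^{-L}\|g\|_2\|h\|_2\le(e/50)^L<1/4$.

So (A.4) is at least $1$, and (A.3) is at least $1/(m+1)$. This contradicts the definition of $X$.

**Choosing $\mathbf x$.** Let $\phi_j=\min\{m,-\log\rho_j(\mathbf x^\perp)\}$. By (A.2),

$$\mathbb E\phi_j\le\log(m+1)+m/L\le102\log m.$$

Thus $\sum_j\phi_j\le204r\log m$ with probability at least $1/2$. By (A.1), the probability that any $\phi_j$ is truncated is at most $re^{-2L}<1/2$. Some $\mathbf x$ satisfies the bound with no truncation. ∎

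**Putting it all together.** Let $N=k/B$. We may assume $k\ge d$, since otherwise the rank is always deficient. Since $m\log m=O(\log\log d\,(\log\log\log d)^2)$, a small enough $c$ ensures

$$1\le N\le\frac{\log d}{10^4\log m}.\tag{A.5}$$

Apply Lemma A.1. Call $Q_j$ *small* if its total value is less than $1/(16N)$, and *large* otherwise. Call a cube block *typical* if both of the following hold:

1. The leaves in small sets that are labelled by rows of the block have total value at most $1/2$.
2. The probabilities $y_j=\Pr[\ell_j\text{ is labelled by a row of the block}]$, summed over large $Q_j$, total at most $8N$.

Summed over all blocks, the first quantity is at most $2k/(16N)=B/8$ and the second is at most $2k=2NB$. Each condition therefore fails for at most $B/4$ blocks, so at least $B/2$ blocks are typical.

Fix a typical block. Call a large $Q_j$ *local* if $y_j>1/2$. There are at most $16N\le e^L$ local sets. For each, let $\rho_j$ be the law of the row labelling $\ell_j$, conditioned on lying in the block. The leaves of $Q_j$ in the block have total value at least $1/(32N)$, so

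$$\rho_j(\mathbf v)\le32N\cdot\frac m{2^{m-1}}\log^2d\le2^{-m}\log^4d\le e^L2^{-m}.$$

Take $\mathbf x$ from Lemma A.2, and let $R$ be the set of rows in the block that are not orthogonal to $\mathbf x$. If the sample misses $R$, its rank is less than $d$.

The candidate $\ell_j$ of a local set avoids $R$ with probability at least $\rho_j(\mathbf x^\perp)$. The candidate of any other large set avoids $R$ with probability at least $1-y_j\ge4^{-y_j}$. By independence and (A.5), all candidates of large sets avoid $R$ with probability at least

$$m^{-204\cdot16N}\,4^{-8N}\ge m^{-3300N}\ge d^{-1/3}.$$

By condition 1 and a union bound, with probability at least $1/2$ no leaf from a small set is sampled in this block. That event depends only on $J$ and the candidates of small sets, so it is independent of the previous one. The sample thus misses $R$ with probability at least $d^{-1/3}/2$.

The sets $R$ of different blocks are disjoint. By (F1),

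$$\Pr[\text{the sample has rank }d]\le(1-d^{-1/3}/2)^{B/2}\le e^{-\sqrt d}.$$

Finally, let $\mathbf b=\mathbf A\mathbf x^*$ with $\mathbf x^*$ standard Gaussian. Then (1.1) requires $\tilde{\mathbf x}=\mathbf x^*$. If the sampled rows have a nontrivial kernel, the component of $\mathbf x^*$ in that kernel remains Gaussian given everything the estimator sees. Exact recovery then has probability zero. Averaging over $\mathbf x^*$ gives a fixed target with success probability at most $e^{-\sqrt d}$. ∎

## B Proof of Theorem 1.2

Discard zero rows and let $\mathbf v_i=\mathbf u_i/\sqrt{\tau_i}$. These are unit vectors with $\sum_i\tau_i\mathbf v_i\mathbf v_i^T=\mathbf I$. Set

$$C=k/d,\qquad w=\lceil400(\log\log d)^{1/8}\rceil,\qquad t=\frac1{8w},\qquad\beta=e^{-w^{11/2}}.$$

Then $Cw\ge400\log d$ and $w^{15/2}=o(\log C)$. Each sampled row $i$ contributes $\mathbf v_i\mathbf v_i^T/C$ to $\mathbf G=\mathbf U^T\mathbf S^T\mathbf S\mathbf U$.

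For a unit vector $\mathbf x$, define its *cap* $K_{\mathbf x}=\{i:\langle\mathbf x,\mathbf v_i\rangle^2\ge1/w\}$. It satisfies $\tau(K_{\mathbf x})\le w$. Call $\mathbf x$ *heavy* if $\sum_{i\in K_{\mathbf x}}\tau_i\langle\mathbf x,\mathbf v_i\rangle^2\ge1/2$, and *light* otherwise.

### B.1 Constructing the Strata

**Lemma B.1 (Regions).** *There is a family of at most $128w^2d$ sets of rows, called regions, with three properties. Each region $R$ has $\tau(R)\le w$. Each row lies in at most $16w$ regions. For each heavy $\mathbf x$, some region has $\tau(R\cap K_{\mathbf x})>1/(256w^2)$.*

*Proof.* For each row $i$, the formula $\nu_i(j)=\tau_j\langle\mathbf v_i,\mathbf v_j\rangle^2$ defines a probability measure with $\nu_i\le\tau$. Call a nonempty set $R$ *dense* if $\tau(R)\le w$ and $\nu_i(R)\ge t$ for all $i\in R$. A dense set has $\tau(R)\ge t$.

Every heavy cap $K=K_{\mathbf x}$ contains a dense set. To see this, note that

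$$\sum_{i,j\in K}\tau_i\tau_j\langle\mathbf v_i,\mathbf v_j\rangle^2=\Big\|\sum_{i\in K}\tau_i\mathbf v_i\mathbf v_i^T\Big\|_F^2\ge\frac14.$$

Repeatedly delete a row $i$ for which the current set has $\nu_i$-measure less than $t$. Each deletion lowers the double sum by less than $2t\tau_i$. Deleting every row would lower it by less than $2tw=1/4$, so a dense set remains.

Let the regions be a maximal family of dense sets whose pairwise intersections have $\tau$-measure at most $t^2/4=1/(256w^2)$. By maximality, every dense set meets some region in measure greater than $t^2/4$. This proves the third property.

If row $i$ lay in $16w$ regions, inclusion–exclusion would give their union $\nu_i$-measure at least $16wt-(16w)^2t^2/8=3/2$, which is impossible. This proves the second property. It also bounds the number of regions by $16wd/t=128w^2d$. ∎

Call a distribution $\pi$ on rows *narrow*, with center $\mathbf c$, if $\|\mathbf v_i-\mathbf c\|\le1$ on its support and

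$$\pi\{i:|\langle\mathbf z,\mathbf v_i-\mathbf c\rangle|>t\}\le2\beta\quad\text{whenever }\|\mathbf z\|\le1.$$

**Lemma B.2 (Narrow pieces).** *For every nonzero measure $\nu$ on the rows, there is a set $T$ carrying at least a $\beta^{1/t^2}$ fraction of its mass such that $\nu|_T/\nu(T)$ is narrow.*

*Proof.* Start with $T=\operatorname{supp}\nu$ and $\mathbf c=\mathbf 0$. Suppose that for some unit $\mathbf z$, the set $\{i\in T:\langle\mathbf z,\mathbf v_i-\mathbf c\rangle>t\}$ has mass greater than $\beta\nu(T)$. Replace $T$ by this set and $\mathbf c$ by $\mathbf c+t\mathbf z$. For each remaining row, $\|\mathbf v_i-\mathbf c\|^2$ falls by more than $t^2$. It starts at $1$, so the process stops within $1/t^2$ steps. The final restriction is narrow. ∎

Put $M=C/(2^{13}w^3)$ and $k_1=\lfloor k/4\rfloor$. The design has four groups of strata.

- **Group 0.** For each region $R$, start with $\nu=\frac C{32w}\tau|_R$. While $\nu$ has mass at least $M/4$, apply Lemma B.2. The resulting set has $\nu(T)\ge e^{-64w^{15/2}}M/4\ge1$. Hence $\pi=\nu|_T/\nu(T)$ satisfies $\pi\le\nu$. Record $\pi$ as a stratum and subtract it from $\nu$. Each region yields at most $C$ strata.
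- **Groups 1 and 2.** Each consists of $k_1$ copies of $\tau/d$.
- **Group 3.** By the overlap bound, the strata of Group 0 sum to at most $C\tau/2$. Groups 1 and 2 together also sum to at most $C\tau/2$. What remains of $C\tau$ is nonnegative and has integer mass. Divide it into identical strata.

There are $k$ strata in total, and they sum to $C\tau$. Let $\mathbf Y_0,\mathbf Y_1,\mathbf Y_2$ be the contributions of the first three groups to $\mathbf G$.

### B.2 Heavy Directions

**Lemma B.3.** *With probability $1-o(1)$, every heavy $\mathbf x$ has $\mathbf x^T\mathbf Y_0\mathbf x\ge w^{-5}$.*

*Proof.* Fix a region, with strata $\pi_j$ and centers $\mathbf c_j$. Let $\mathbf z_j$ be the vector drawn from $\pi_j$, minus $\mathbf c_j$. Call the region *regular* if, for every $j$, fewer than $tM/4-1$ indices $l\ne j$ have $|\langle\mathbf z_j,\mathbf z_l\rangle|>t$.

Given $\mathbf z_j$, these events are independent over $l$, and each has probability at most $2\beta$. Since $tM/4=C/(2^{18}w^4)$, the region is irregular with probability at most

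$$C\,2^C(2\beta)^{tM/4-1}\le e^{-Cw}\le d^{-400}.$$

So with probability $1-o(1)$ all regions are regular. Assume this from now on.

Let $\delta=w^{-1/2}$. We claim that, in any region and for any unit $\mathbf x$, the set $J=\{j:|\langle\mathbf x,\mathbf z_j\rangle|\ge\delta/2\}$ has fewer than $M/4$ members. With suitable signs,

$$\sum_{j,l\in J}|\langle\mathbf z_j,\mathbf z_l\rangle|\ge\Big\|\sum_{j\in J}\pm\mathbf z_j\Big\|^2\ge\frac{\delta^2|J|^2}4=2t|J|^2.$$

Every term is at most $1$. So if $J$ is nonempty, then for some $j$ at least $t|J|$ of the terms exceed $t$. Regularity gives $t|J|-1<tM/4-1$, proving the claim.

Now let $\mathbf x$ be heavy, and use the region supplied by Lemma B.1. The initial measure $\nu$ of that region gives $K_{\mathbf x}$ mass at least $M$, and less than $M/4$ is left unused. Thus $\sum_j\pi_j(K_{\mathbf x})\ge3M/4$.

A stratum with $|\langle\mathbf x,\mathbf c_j\rangle|<3\delta/4$ has $\pi_j(K_{\mathbf x})\le2\beta$, because $t\le\delta/4$. All such strata contribute at most $2\beta C\le M/4$ to the sum. Hence at least $M/2$ strata have $|\langle\mathbf x,\mathbf c_j\rangle|\ge3\delta/4$. By the claim, at least $M/4$ of them draw a vector $\mathbf v$ with $|\langle\mathbf x,\mathbf v\rangle|\ge\delta/4$. Therefore

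$$\mathbf x^T\mathbf Y_0\mathbf x\ge\frac1C\cdot\frac M4\cdot\frac1{16w}=2^{-19}w^{-4}\ge w^{-5}.\qquad∎$$

### B.3 Light Directions

Condition on an outcome of Group 0 that satisfies Lemma B.3, and put $\mathbf H=\mathbf I+w^6\mathbf Y_0+w^2\mathbf Y_1$.

**Lemma B.4.** *For each fixed unit vector $\mathbf u$, we have $\Pr[\mathbf u^T\mathbf H^{-1}\mathbf u>1/w]\le d^{-10}$.*

*Proof.* Reveal Group 1 one sample at a time. Let $\mathbf H_r$ be defined like $\mathbf H$, using only the first $r$ samples. Set

$$F_r=\mathbf u^T\mathbf H_r^{-1}\mathbf u,\qquad\mathbf y_r=\mathbf H_r^{-1}\mathbf u,\qquad\mathbf x_r=\mathbf y_r/\|\mathbf y_r\|.$$

The sequence $F_r$ is nonincreasing, and $\|\mathbf y_r\|\ge F_r$. If $F_r>1/w$, then

$$w^6\,\mathbf x_r^T\mathbf Y_0\mathbf x_r\le\mathbf x_r^T\mathbf H_r\mathbf x_r=F_r/\|\mathbf y_r\|^2<w,$$

so $\mathbf x_r$ is light.

Let $\mathbf v$ be the next sample, and put $Z_r=\min\{1,w\langle\mathbf x_r,\mathbf v\rangle^2\}$. When $\mathbf x_r$ is light, the rows outside its cap give $Z_r$ conditional mean at least $w/(2d)$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

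$$\mathbb E[e^{-Z_r}\mid\text{first }r\text{ samples}]\le e^{-w/(4d)}\quad\text{whenever }F_r>1/w.\tag{B.1}$$

Let $a=w^2/C\le1$. The Sherman–Morrison formula and $\mathbf H_r\succeq\mathbf I$ give

$$\frac1{F_{r+1}}-\frac1{F_r}\ge\frac{F_r-F_{r+1}}{F_r^2}=\frac{a\langle\mathbf y_r,\mathbf v\rangle^2}{F_r^2(1+a\mathbf v^T\mathbf H_r^{-1}\mathbf v)}\ge\frac a2\langle\mathbf x_r,\mathbf v\rangle^2\ge\frac w{2C}Z_r.$$

So if $F_{k_1}>1/w$, then every $F_r$ exceeds $1/w$ and $\sum_{r<k_1}Z_r<2C$. Iterating (B.1) and using $k_1\ge k/5$,

$$\Pr[F_{k_1}>1/w]\le e^{2C}\,\mathbb E\prod_{r<k_1}\mathbf 1[F_r>1/w]\,e^{-Z_r}\le e^{2C-Cw/20}\le e^{-Cw/40}\le d^{-10}.\qquad∎$$

### B.4 Putting It All Together

**The smallest eigenvalue.** Call row $i$ *good* if $\mathbf v_i^T\mathbf H^{-1}\mathbf v_i\le1/w$, or equivalently $\mathbf v_i\mathbf v_i^T\preceq\mathbf H/w$. By Lemma B.4, the other rows have expected total leverage at most $d^{-9}$. With probability $1-o(1)$ their total leverage is at most $1/2$. Condition on such an outcome of Group 1.

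Let $\mathbf Y'$ be the part of $\mathbf Y_2$ that comes from good rows. Then $\mathbb E\mathbf Y'\succeq(k_1/k)\mathbf I/2\succeq\mathbf I/10$.

Put $\boldsymbol\Sigma=\mathbb E\mathbf Y'+\mathbf H/20$. Each summand of $\mathbf Y'$ is at most $\frac{20}{Cw}\boldsymbol\Sigma$ in the semidefinite order. Split $\mathbf H/20$ into equal deterministic summands obeying the same bound, and apply (F4) after conjugating by $\boldsymbol\Sigma^{-1/2}$. Except with probability $de^{-Cw/160}\le d^{-3/2}$,

$$\mathbf Y'+\frac{\mathbf H}{20}\succeq\frac{\boldsymbol\Sigma}2\succeq\frac{\mathbf I}{20}+\frac{\mathbf H}{40}.$$

Rearranging gives $40\mathbf Y'+w^6\mathbf Y_0+w^2\mathbf Y_1\succeq\mathbf I$. Thus $\mathbf G\succeq w^{-6}\mathbf I$ with overall probability $1-o(1)$.

**The regression error.** Let $\mathbf r=\mathbf b-\mathbf U\mathbf U^T\mathbf b$ be the optimal residual. When $\mathbf G$ is invertible, the normal equations give

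$$\|\mathbf A\tilde{\mathbf x}-\mathbf b\|^2=\|\mathbf r\|^2+\|\mathbf G^{-1}\mathbf U^T\mathbf S^T\mathbf S\mathbf r\|^2.$$

Without any conditioning, $\mathbf U^T\mathbf S^T\mathbf S\mathbf r$ is a sum of independent vectors, one per stratum, and its mean is $\mathbf U^T\mathbf r=\mathbf 0$. Therefore

$$\mathbb E\|\mathbf U^T\mathbf S^T\mathbf S\mathbf r\|^2\le\sum_i\frac{\tau_ir_i^2}{p_i}\le\frac{\|\mathbf r\|^2}C.$$

By Markov's inequality and a union bound, with probability at least $1-1/200-o(1)$ the excess error is at most

$$\frac{200w^{12}}C\|\mathbf r\|^2\le(\log d)^{-1/2}\|\mathbf r\|^2.\qquad∎$$

## C Proof of Theorem 1.3

Take $c=1/20000$ and use the grid matrix. We may assume $k\ge d$. Let $\xi_i$ count the samples at point $i$, and let $X_\ell$ count those on line $\ell$. Their means are $p=k/q^2=o(1)$ and $\Delta=k/q\ge1$.

The indicator of $\ell$ lies in the column span, and $\mathbf S$ multiplies its squared norm by $X_\ell/\Delta$. It therefore suffices to find a line with $X_\ell<(1-\alpha)\Delta$.

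**Many lines have large variance.** By (F1), $\operatorname{Cov}(\xi_i,\xi_j)\le0$ for $i\ne j$. The sample size is fixed, so $\sum_{j\ne i}\operatorname{Cov}(\xi_i,\xi_j)=-\operatorname{Var}\xi_i$. Also $\operatorname{Var}\xi_i\ge p-p^2$, since $\xi_i$ is an integer. Every point lies on five lines, and two points share at most one. Hence

$$\sum_\ell\operatorname{Var}X_\ell\ge(5-1)\sum_i\operatorname{Var}\xi_i\ge4k(1-p).$$

One of the five parallel classes thus has average variance at least $\frac45(1-p)\Delta\ge\frac{31}{40}\Delta$. By (F1), no line has variance above $\Delta$. So at least $q/10$ lines in this class have variance at least $3\Delta/4$.

**Each such line can be undersampled.** By (F1), its count $X$ is distributed as a sum of independent Bernoulli variables, with means $\mu_j$. Put

$$\bar\alpha=\max\Big\{\alpha,\frac1{2\sqrt\Delta}\Big\}\le\frac12,\qquad\theta=20\bar\alpha,\qquad y=1-e^{-\theta},\qquad\psi(u)=\log\mathbb Ee^{u(\Delta-X)}.$$

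Comparing power series gives $\log(1-\mu_jy)\ge-\mu_jy-\mu_j^2(\theta-y)$. Also $\theta-y\ge\theta^2/(2+\theta)\ge\theta^2/12$. Thus

$$\psi(\theta)\ge(\theta-y)\operatorname{Var}X\ge25\bar\alpha^2\Delta.$$

In the other direction, $\log(1-u)\le-u$ gives

$$\psi(2\theta)\le\Delta(2\theta-1+e^{-2\theta})\le2\theta^2\Delta=800\bar\alpha^2\Delta.$$

By the Paley–Zygmund inequality, with probability at least $\frac14e^{-800\bar\alpha^2\Delta}$,

$$\theta(\Delta-X)\ge\psi(\theta)-\log2>20\bar\alpha^2\Delta.$$

The last step uses $\bar\alpha^2\Delta\ge1/4$. On this event, $X<(1-\alpha)\Delta$. Since $\bar\alpha^2\Delta\le\alpha^2\Delta+1/4\le5c\log d+1/4$, the event has probability at least $d^{-1/3}$.

**Putting it all together.** Parallel lines are disjoint, and the events $X_\ell\ge(1-\alpha)\Delta$ are increasing. By (F1), they all occur with probability at most

$$(1-d^{-1/3})^{q/10}\le e^{-\sqrt d}.\qquad∎$$
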